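# ON A STATE–CONSTRAINED ELLIPTIC CONTROL PROBLEM THAT HAS NO MESH–INDEPENDENT NEWTON ALGORITHM UNLESS PSPACE = EXP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear–quadratic control of Poisson's equation on the unit square, with lower bounds on the state and the control. We construct one such problem, with a Slater point and with $C^\infty$ data computable in polynomial time, whose optimal state encodes an EXP–complete language. Consider any iteration whose steps have polylogarithmic parallel depth, as linear solves and pointwise operations do. Unless PSPACE = EXP, no such iteration solves this problem to accuracy $\varepsilon$ in a number of steps polynomial in $\log(1/\varepsilon)$. In particular, under the same hypothesis, no interior–point or semismooth Newton algorithm converges linearly with constants independent of the mesh. The result also holds without a control bound, when the control acts through a smooth weight that vanishes on part of the domain. For this class of iterations the complexity hypothesis is necessary.

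**Keywords.** Optimal control, state constraints, interior–point algorithms, Newton's method, mesh independence, computational complexity.

**AMS subject classifications.** 49M15, 49M41, 68Q17, 90C51

**1. Introduction.** Let $\Omega=(0,1)^2$, and let $\|\cdot\|$ denote the $L^2$ norm. This paper concerns the problem

$$\begin{aligned}&\text{minimize}&&J(y,u)=\tfrac12\|y-y_d\|^2+\tfrac12\|u-u_d\|^2\\&\text{subject to}&&-\Delta y=u,\quad y|_{\partial\Omega}=0,\\&&&y\ge y_a,\quad u\ge-\beta,\end{aligned}\tag{1.1}$$

and its variant with a pure state constraint, in which $u_d=0$ and the constraints are

$$-\Delta y=\beta u,\quad y|_{\partial\Omega}=0,\quad y\ge y_a.\tag{1.2}$$

The data $y_d$, $u_d$, $y_a$, and $\beta\ge0$ are smooth functions.

Discretizing (1.1) gives a convex member of the class studied by Vicente [25]. For a fixed discretization, he proved local q–quadratic convergence of three interior–point Newton algorithms under regularity, strict complementarity, and second–order sufficiency. He also warned that the first two conditions are likely to fail. This raises the question of whether some Newton algorithm remains fast without them as the mesh is refined.

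We show that the answer is negative, unless everything computable in exponential time (EXP) is computable in polynomial space (PSPACE). For each of (1.1) and (1.2) we construct a single choice of data for which Table 1.1 holds. The table applies to every iteration with parallelizable steps (Definition 2.1), whatever its barrier, scaling, regularization, or sequence of meshes. Both consequences in the table are generally believed to be false. For comparison, Williams's simulation of time $t$ uses space $O(\sqrt{t\log t})$ [27].

TABLE 1.1

*Consequences of an iteration with parallelizable steps that computes the optimal state of the constructed problem to $L^2$ accuracy $\varepsilon$.*

| Number of steps | Consequence |
|---|---|
| $(\log(1/\varepsilon))^{O(1)}$ | PSPACE = EXP |
| $\exp\big((\log(1/\varepsilon))^{\theta}\big)$, $\theta<1/2$ | $\mathrm{TIME}(2^{O(n)})\subset\mathrm{SPACE}(2^{o(n)})$ |

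Mesh independence is classical for smooth equations [2]. For control bounds, fast convergence in function space or uniformly in the mesh is known for affine–scaling [24], primal–dual [26], and semismooth [14] Newton methods. Mixed constraints are treated in [21]. For state constraints there are convergence results [22] and complexity estimates [5], [19], but, to our knowledge, no linear rate per Newton step under a Slater condition alone. The negative results that we know concern particular methods, such as path following [1] and active set strategies [20].

The P–hardness of linear programming [11] does not decide the question. In that reduction errors can double at every gate, so the number of digits required can be as large as the depth of the computation. We need a better conditioned encoding, and we take its ideas from interactive proofs: degree reduction [23], small–space verification and its connection with linear programming [9], [13], and comparison of polynomials along curves [12]. A related hardness result for linear programs is given in [16]. Placing all instances in one function follows the practice of computable analysis, where ordinary differential equations are known to capture PSPACE [17] and Poisson's equation #P [18]. Our contribution is to realize such encodings in the continuous control problem and to draw the consequences for Newton algorithms.

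Section 2 gives the optimality conditions and the class of algorithms. Section 3 encodes a computation in a linear system on a chessboard, and Section 4 realizes this system with Poisson's equation. Section 5 assembles all input lengths into one problem. The results on algorithms are proved in Section 6 and summarized in Section 7.

**2. Optimality conditions and a class of algorithms.** We write $Bu=u$ in (1.1) and $Bu=\beta u$ in (1.2). Controls lie in $L^2(\Omega)$, and states lie in $H^2\cap H^1_0(\Omega)\subset C(\bar\Omega)$. The disc with center $x$ and radius $r$ is $\mathbb B(x,r)$. Our data will satisfy the following conditions.

ASSUMPTIONS 2.1.

1. The data belong to $C^\infty(\bar\Omega)$, and $0\le\beta\le1$. They can be evaluated at a dyadic point to within $2^{-s}$ in time polynomial in $s$ and in the length of the point.
2. Some positive constant control $u^\circ$ has a state $y^\circ$ with $y^\circ>y_a$ on $\bar\Omega$.

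Each problem then has a unique solution $(y_*,u_*)$, and the standard multiplier rule applies (see [7]). There are a measure $\mu\ge0$ supported in $\{y_*=y_a\}$ and a function $p\in L^2(\Omega)$ such that

$$-\int p\,\Delta\phi=\int(y_*-y_d)\phi-\int\phi\,d\mu\qquad\text{for all }\phi\in H^2\cap H^1_0(\Omega).\tag{2.1}$$

The function $\nu=u_*-u_d+Bp$ vanishes in (1.2). In (1.1) it satisfies $\nu\ge0$ and $\nu(u_*+\beta)=0$. By convexity, every feasible point of (1.1) therefore satisfies

$$J(y,u)-J(y_*,u_*)\ge\int\nu\,(u+\beta).\tag{2.2}$$

Accuracy $2^{-s}$ normally calls for $2^{O(s)}$ unknowns. A polynomial in $s$ is thus polylogarithmic in the size of the discrete problem.

DEFINITION 2.1. *An iteration with parallelizable steps consists of a polynomial $\pi$ and a Turing machine. Its iterates are strings of length at most $2^{\pi(s)}$, the first of which is empty. Given $s$ and an iterate on a read–only tape, the machine writes the next iterate on a write–only tape, using work space at most $\pi(s)$.*

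*The iteration solves the problem in $K(s)$ steps if, for all large $s$, iterate number $K(s)$ begins with a table of a function $y$ such that $\|y-y_*\|\le2^{-s}$. Here $y$ is piecewise constant on a uniform dyadic grid, its values have at most $\pi(s)$ binary digits, and $K(s)\le2^{\pi(s)}$ is computable in space $\pi(s)$.*

Uniform circuits of depth polynomial in $s$ can be evaluated in space polynomial in $s$ [6], which explains the name. Such circuits solve rational linear systems of order $2^{O(s)}$ exactly [10]. They also form sums and minima, round numbers, and carry out pointwise operations. Hence the steps of the three algorithms in [25] are parallelizable. So are the steps of semismooth Newton, active set, and projected gradient methods, and transfers between meshes. The definition is not meant to cover a step that itself solves a large inequality–constrained problem, or a sequential projected Gauss–Seidel sweep.

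**3. A well–conditioned encoding of a computation.** Let $\mathcal L$ be the set of codes of triples (machine, input, $1^j$) such that the machine accepts the input within $2^j$ steps. This language is decidable in time $2^{O(n)}$ and is EXP–complete. Every language in $\mathrm{TIME}(2^{O(n)})$ reduces to it in polynomial time, with linear growth of the length. See [4] for the terminology.

We call an indexed family *explicit* if its members can be computed from their indices in time polynomial in $n$.

PROPOSITION 3.1. *For each $n$ there is a system $M\xi=f$ with explicit entries in $\{0,\pm1\}$ and at most $N=2^{O(n^2)}$ equations and unknowns. It has a solution $\xi^*$ with entries in $\{0,1\}$ such that*

$$\|\xi-\xi^*\|_\infty\le N\|M\xi-f\|_\infty\qquad\text{for all }\xi\ge0.\tag{3.1}$$

*For each $w\in\{0,1\}^n$ there is an explicit index $j(w)$ such that $\xi^*_{j(w)}=1$ if and only if $w\in\mathcal L$.*

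*Proof.* It suffices to treat one word $w$ and then take the direct sum of the $2^n$ systems.

Regard a one–tape machine for $\mathcal L$ as a cellular automaton with a fixed alphabet $\Sigma$. For some $m=O(n)$, it runs for $2^m$ steps on a cycle of $2^m$ cells and leaves the answer in cell $0$. Index the cells by $z\in\{0,1\}^m$, and keep three copies of the tape. Let $z^{(j)}$ be $z$ with $z_j$ replaced by $1-z_j$, and put $\chi_j(z)=z_1\cdots z_{j-1}$.

Adding or subtracting $1$ modulo $2^m$ is a composition of the $m$ involutions that flip bit $j$ when $\chi_j(z)=1$. One step of the automaton shifts two copies in opposite directions and then applies the local rule. It therefore consists of $O(m)$ operations on the configuration $P:\{0,1\}^m\to\Sigma^3$, each of the form

$$P(z)\ \longleftarrow\ (1-\chi_j(z))\,P(z)+\chi_j(z)\,\Phi\big(P(z),P(z^{(j)})\big).$$

Here $\Phi$ is one of finitely many maps.

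Embed $\Sigma^3$ in a field $\mathbb F$ with $q$ elements. By interpolation, extend each $\Phi$ to a polynomial of bounded degree. Let $P_0$ be the multilinear extension of the initial configuration. Its values are explicit, since only $O(n)$ cells are not blank. Apply the operations above to polynomials. After each of them, restore multilinearity by performing, for $i=1,\dots,m$,

$$P(z)\ \longleftarrow\ (1-z_i)\,P(z|_{z_i=0})+z_i\,P(z|_{z_i=1}).$$

This does not change the values on $\{0,1\}^m$ or increase the degree.

We obtain polynomials $P_0,\dots,P_T$ of total degree at most $d=O(m)$, where $T=O(m^22^m)$. They satisfy

$$P_k(z)=\Psi_k\big(z,P_{k-1}(z'),P_{k-1}(z'')\big),\qquad z\in\mathbb F^m,$$

with $z'$, $z''$, and $\Psi_k$ explicit. We take an explicit field of characteristic two with $2Td\le q=2^{O(m)}$.

Put $\ell_{k,z}(t)=z'+t(z''-z')$. Introduce unknowns $\xi_{k,z,v}$ for $v\in\mathbb F$ and, when $k\ge1$, unknowns $\xi'_{k,z,g}$ for the univariate polynomials $g$ of degree at most $d$. For all $k$, $z$, $t$, and $v$, impose

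$$\sum_v\xi_{k,z,v}=1,\qquad\xi_{0,z,P_0(z)}=1,\tag{3.2}$$

$$\sum_{g:\,g(t)=v}\xi'_{k,z,g}=\xi_{k-1,\ell_{k,z}(t),v},\tag{3.3}$$

$$\sum_{g:\,\Psi_k(z,g(0),g(1))=v}\xi'_{k,z,g}=\xi_{k,z,v}.\tag{3.4}$$

The system has size $Tq^{O(m)}=2^{O(n^2)}$. Call $v=P_k(z)$ and $g=P_{k-1}\circ\ell_{k,z}$ *correct*. The indicator $\xi^*$ of the correct choices is a solution. One of its entries with $k=T$ and $z=0$ records acceptance.

Now take a nonnegative vector with residual $\rho$. Let $e_k$ be the maximum over $z$ of the sum of the incorrect $\xi_{k,z,v}$, and define $e'_k$ likewise for $\xi'_{k,z,g}$. From (3.2), $e_0\le2\rho$.

An incorrect $g$ differs from the correct one at $q-d$ points or more. Sum (3.3) over all $t$ and all incorrect $v$, and sum (3.4) over all incorrect $v$. This gives

$$(q-d)e'_k\le q(e_{k-1}+q\rho),\qquad e_k\le e'_k+q\rho.$$

Since $(1-d/q)^{-T}\le2$, all $e_k$ and $e'_k$ are at most $8Tq\rho$. By (3.2) and (3.3), the correct entries are then within $O(Tq\rho)$ of $1$. Enlarging $N$ gives (3.1). □

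Next we make the system planar. Color the unit cells of $[0,L]^2$ like a chessboard, and identify each cell with its center. Put $A_{cc'}=1$ if the cells $c$ and $c'$ share a side, and $A_{cc'}=0$ otherwise.

DEFINITION 3.1. *A board consists of a set $\mathcal V$ of black cells, disjoint sets $\mathcal E$ and $\mathcal R$ of white cells, and integers $b_c$ for $c\in\mathcal E$. All these cells are at distance at least $3$ from the boundary. For $X\in\mathbb R^{\mathcal V}$, put $(AX)_c=\sum_{i\in\mathcal V}A_{ci}X_i$. The residual $\operatorname{res}(X)$ is the least $\rho\ge0$ such that*

$$|(AX)_c-b_c|\le\rho\quad(c\in\mathcal E),\qquad(AX)_c\ge-\rho\quad(c\in\mathcal R).$$

PROPOSITION 3.2. *For each $n$ there are an explicit board, whose side $L=2^{\Theta(n^2)}$ is a power of two, and a vector $X^*$ such that $0\le X^*\le L$, $\operatorname{res}(X^*)=0$, and*

$$\|X-X^*\|_\infty\le L\operatorname{res}(X)\qquad\text{for all }X\in\mathbb R^{\mathcal V}.\tag{3.5}$$

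*For each $w\in\{0,1\}^n$ there is an explicit $c(w)\in\mathcal R$ such that $(AX^*)_{c(w)}$ equals $1$ if $w\in\mathcal L$ and $0$ otherwise.*

*Proof.* Send $\xi_j$ down column $j$ of an array, and accumulate $(M\xi)_i$ along row $i$. At a crossing, a value $v$ arrives from the north and a partial sum $S$ from the west. Impose

$$t=v+S,\qquad v'=t-S,\qquad S'=t-v,\qquad S''=S'+M_{ij}v,$$

and send $v'$ south and $S''$ east. The incidence graph of these equations is planar: place $t$ in the middle, the first three equations to its northwest, southwest, and northeast, and the fourth farther east. All degrees are at most four, including the connections to neighboring crossings.

Magnify a rectilinear drawing of this graph. Put the unknowns on black cells and the equations on white cells. Replace the edges by paths of cells, so that used cells are adjacent only when they are consecutive on a path. Each interior white cell of a path imposes $X_i+X_{i'}=0$. A path therefore transmits a value up to sign, and a detour of two extra cells reverses that sign. This yields three fixed tiles, one for each value of $M_{ij}$, with a common size and common ports.

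Lay out the tiles. Require the sum in row $i$ to start at $0$ and to end at $f_i$. Above column $j$, place a cell of $\mathcal R$ whose only neighbor in $\mathcal V$ holds $\xi_j$. Add $2N$ to every other unknown, and adjust the $b_c$ accordingly. Then $\xi^*$ extends to a vector $X^*$ with zero residual and $0\le X^*\le4N$.

Suppose that $\operatorname{res}(X)=\rho$, and let $\xi$ consist of the values at the tops of the columns. The column values drift by $O(N\rho)$ and the row sums by $O(N^2\rho)$. Hence $\xi\ge-\rho$ and $\|M\xi-f\|_\infty=O(N^2\rho)$. Applying (3.1) to the positive part of $\xi$, we obtain $\|X-X^*\|_\infty\le N^{O(1)}\rho$. Finally, pad the board with unused cells until $L$ exceeds all these bounds. □

**4. Realization of a board by Poisson's equation.** We put a nearly maximal disc at every corner of the board and hold the state near zero on the discs. Neighboring cells then communicate only through narrow gaps. Among the white cells, a source in a black cell is felt by its four neighbors, and by the others only with negligible relative strength.

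In this section $L$ is large and $C$ denotes an absolute constant. Let $D$ be the plane minus the closed discs of radius $\frac12-\gamma$ centered at the points of $\mathbb Z^2$. Let $D_0$ be the subset of $(0,L)^2$ that remains when the discs centered on the boundary of this square are enlarged to radius $0.6$.

Denote by $G$ and $G_0$ the Dirichlet Green functions of $-\Delta$ in $D$ and $D_0$, extended by zero. By symmetry, $G(c,c')$ has the same value $a$ for all adjacent cells.

PROPOSITION 4.1. *There is a rational constant $c_0>0$ such that, for $\gamma=c_0/(\log_2L)^2$, we have $a\ge L^{-C}$. For distinct cells $c,c'$ at distance at least $3$ from the boundary,*

$$|G_0(c,c')-aA_{cc'}|\le aL^{-12}.\tag{4.1}$$

*Moreover, $G_0(c,x)\le C+\log^+(1/|x-c|)$, and $G_0(c,\cdot)$ is $C$–Lipschitz outside $\mathbb B(c,0.1)$.*

*Proof.* Comparison with the Green function of the exterior of one neighboring disc gives the logarithmic bound for both $G$ and $G_0$. Near a removed disc $\mathbb B(z,r)$, comparison with $C\log(|x-z|/r)$ gives $G_0(c,x)\le C\operatorname{dist}(x,\partial D_0)$. The interior gradient estimate then gives the Lipschitz bound.

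Since $\mathbb B(c,0.2)\subset D$, we have $G(c,\cdot)\ge1/C$ on $\partial\mathbb B(c,0.1)$. Follow the segment from this circle to an adjacent center. At distance $t$ from the middle of the gap, the distance to $\partial D$ is at least $\gamma+t^2/2$. Harnack's inequality yields

$$\log(1/a)\le C+C\int_{-1/2}^{1/2}\frac{dt}{\gamma+t^2}\le\frac C{\sqrt\gamma}.$$

This proves the lower bound on $a$.

Consider the diamond whose vertices are the four neighbors of $c$. Its boundary meets $D$ only within distance $0.25$ of these vertices. We use Carleson's estimate [15] in the following form. A positive harmonic function in $D\cap\mathbb B(c',0.3)$ that vanishes on $\partial D$ is bounded in $D\cap\mathbb B(c',0.25)$ by $C$ times its value at the center $c'$. The constant is uniform in $\gamma$, because this part of $\partial D$ consists of four well separated circular arcs. Thus $G(c,\cdot)\le Ca$ on the boundary of the diamond. The maximum principle for bounded harmonic functions extends this bound to its exterior.

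All gaps, except the four gaps of the cell $c$, lie in that exterior. In such a gap, use a coordinate $t$ along the channel and a coordinate $t'$ across it. The part of the channel with $|t|\le\sqrt\gamma$ is contained in $|t'|\le4\gamma$. There the maximum principle gives

$$G(c,\cdot)\le2Ca\,\frac{\cos(t'/4\gamma)\cosh(t/4\gamma)}{\cosh\big(1/(4\sqrt\gamma)\big)}.$$

At $t=0$ this is at most $Ca\,e^{-1/(4\sqrt\gamma)}\le aL^{-12}$, if $c_0$ is small.

Consequently $G(c,\cdot)\le aL^{-12}$ on the boundary of every cell other than $c$ and its four neighbors, and hence throughout such a cell. These cells contain the enlarged discs. One more application of the maximum principle gives $0\le G(c,\cdot)-G_0(c,\cdot)\le aL^{-12}$ in $D_0$, and (4.1) follows. □

Let $\omega$ be a fixed negative integer power of $L$ such that $\omega^{1/8}\le aL^{-12}$, and put $R=\omega^{-9/8}$. Let $\varphi\ge0$ be a smooth radial function of integral one supported in $\mathbb B(0,\omega)$. Set

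$$\varphi_c=\varphi(\cdot-c),\qquad H_c=G_0(c,\cdot)*\varphi,\qquad W_j=\{x:\operatorname{dist}(x,\partial D_0)\le j\omega\}.$$

The layer $W_3$ has area at most $CL^2\omega$. The function $H_c$ is smooth and is supported in $D_0\cup W_1$. It equals $G_0(c,\cdot)$ near the other centers. By Proposition 4.1,

$$\begin{gathered}-\Delta H_c=\varphi_c-m_c,\qquad\operatorname{supp}m_c\subset W_1,\qquad|m_c|\le C/\omega,\\0\le H_c\le C/\omega,\qquad H_c\le C\omega\ \text{ on }W_3.\end{gathered}\tag{4.2}$$

Let $\delta(x)$ be the distance from $x$ to $(\mathbb R^2\setminus D_0)\cup\mathcal V$. Choose smooth functions with values in $[0,1]$ as follows:

- $\beta_0=1$ where $\delta\le\omega$, and $\beta_0=0$ where $\delta\ge2\omega$.
- $\zeta=0$ where $\delta\le2\omega$, and $\zeta=1$ where $\delta\ge3\omega$.
- $\chi=1$ on $W_1$, and $\chi=0$ on $D_0\setminus W_2$ and outside $(0,L)^2$.
- $\chi_c=1$ on $\mathbb B(c,\omega)$, and $\chi_c=0$ outside $\mathbb B(c,2\omega)$.

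These functions and $\varphi$ can be built from one elementary cutoff profile, with boundedly many nonconstant factors at each point. Define

$$\psi=\sum_{c\in\mathcal E}(b_c-L^{-8})\chi_c,\qquad g=\frac\chi\omega+\sum_{c\in\mathcal E}\varphi_c,$$

$$\Pi(y)=\int g\,(y-\psi)+\frac1\omega\int\zeta\,|\Delta y|.$$

The $j$th derivatives of $\beta_0$, $\zeta$, $\psi$, and $g$ are bounded by $C_jL^{C(j+1)}$. Their values at a point depend only on the nearby cells of the board. In particular, these functions do not involve $X^*$ or the Green functions.

PROPOSITION 4.2.

(i) *There is $\hat y\in C_c^\infty((0,L)^2)$ such that $\Delta\hat y$ is supported in $\{\delta\le\omega\}$ and*

$$\hat y\ge\psi,\qquad\|\Delta\hat y\|\le R,\qquad|\Delta\hat y|\le\omega^{-3},\qquad\Pi(\hat y)\le3L^{-6}.$$

(ii) *Suppose that $y\in H^2((0,L)^2)$ satisfies $y\ge\psi$, $\|\Delta y\|\le4R$, and $\Pi(y)\le8L^{-6}$. Then*

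$$\Big|\int\varphi_cy-(AX^*)_c\Big|\le\frac14\qquad\text{for all }c\in\mathcal R.$$

*Proof.* For (i), take $\hat y=a^{-1}\sum_{i\in\mathcal V}X_i^*H_i\ge0$. We have $\sum X_i^*\le L^3$. Thus (4.2) gives the support property and the bounds

$$\|\Delta\hat y\|\le CL^3/(a\omega)\le R,\qquad|\Delta\hat y|\le CL^3/(a\omega^2)\le\omega^{-3}.$$

For $c\in\mathcal E$, Proposition 4.1 shows that on $\mathbb B(c,2\omega)$

$$|\hat y-b_c|\le CL^3(L^{-12}+\omega/a)\le L^{-8}.$$

Hence $\hat y\ge\psi$. The functions $\varphi_c$ contribute at most $2L^{-6}$ to $\Pi(\hat y)$. The term $\chi/\omega$ contributes at most $CL^5\omega/a\le L^{-6}$, and the term with $\zeta$ vanishes.

For (ii), put $u=-\Delta y$ and $X_i=a\int_{\mathbb B(i,3\omega)}u$ for $i\in\mathcal V$. For $c\in\mathcal E\cup\mathcal R$, integration by parts gives

$$\int\varphi_cy=\int H_cu+\int m_cy.$$

On $W_1$ we have $y\ge\psi=0$ and $g\ge1/\omega$. The last integral is therefore at most $C\Pi(y)$ in absolute value. We split $\int H_cu$ into three parts:

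- The part over $\{\delta\ge3\omega\}$ is bounded by $C\Pi(y)$.
- The part over $W_3$ is bounded by $C\omega(L^2\omega)^{1/2}R=CL\omega^{3/8}$.
- On the discs $\mathbb B(i,3\omega)$, replacing $H_c$ by $G_0(c,i)$ causes a total error of at most $CL^2\omega^2R$.

Together with (4.1), these estimates give

$$\Big|\int\varphi_cy-(AX)_c\Big|\le CL^{-6}+L^{-10}\|X\|_\infty.\tag{4.3}$$

For $c\in\mathcal E$ we have $0\le\int\varphi_cy-b_c+L^{-8}\le\Pi(y)$, and for $c\in\mathcal R$ we have $\int\varphi_cy\ge0$. Thus $\operatorname{res}(X)$ obeys a bound of the form (4.3). By (3.5),

$$\|X-X^*\|_\infty\le CL^{-5}+L^{-9}\big(L+\|X-X^*\|_\infty\big).$$

Hence $\|X-X^*\|_\infty\le CL^{-5}$, and (4.3) proves the claim. □

**5. One problem for all input lengths.** We now place all the boards in $\Omega$. Their amplitudes must decrease rapidly to keep the data smooth. We must therefore prove that the earlier boards do not disturb the much weaker later ones.

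We use the lengths $n\ge n_0$, where $n_0$ is a sufficiently large constant. A subscript $n$ refers to the $n$th board. Put

$$x_n=(\tfrac12+2^{-n},\tfrac12),\qquad r_n=2^{-n-5},\qquad\kappa_n=2^{-n^2\lceil\log_2n\rceil}.$$

The discs $\mathbb B(x_n,7r_n)$ are disjoint. Map $[0,L_n]^2$ onto the square $Q_n$ with center $x_n$ and side $r_n$, using the scale factor $\lambda_n=r_n/L_n$. Transport the functions of Section 4 by this map. The *collar* of $Q_n$ is

$$Z_n=\{x:2r_n<|x-x_n|<6r_n\}.$$

Let $\alpha_n=1$ for problem (1.1) and $\alpha_n=1/\kappa_n$ for problem (1.2). The amplitude of the $n$th board is

$$\sigma_n=\kappa_n^{10}\lambda_n/(\alpha_nR_n).$$

Let $\vartheta_n$ be a radial cutoff equal to one on $\mathbb B(x_n,6r_n)$ and supported in $\mathbb B(x_n,7r_n)$. Let $\vartheta'_n$ be a radial cutoff equal to one on $Z_n$ and supported in $r_n<|x-x_n|<7r_n$. On $\mathbb B(x_n,7r_n)$, omitting the subscript $n$, define

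$$\begin{aligned}y_a&=\sigma\psi,&y_d&=-\kappa\vartheta'-\frac{\kappa^{20}L^6}{\sigma\lambda^2}\,g,\\\beta&=\kappa\vartheta\beta_0,&u_d&=-\frac{\kappa^{20}L^6}{\sigma\omega}\,\zeta.\end{aligned}\tag{5.1}$$

In problem (1.2) we take $u_d=0$ instead. Outside these discs the data vanish, except near $\partial\Omega$. There $y_a$ is a fixed elementary smooth nonpositive function, equal to $-1$ on $\partial\Omega$.

PROPOSITION 5.1. *The data (5.1) satisfy Assumptions 2.1.*

*Proof.* The $n$th pieces have compact disjoint supports and $C^j$ norms at most $C_j\kappa_n2^{C(j+1)n^2}$. These bounds are summable for every $j$, so the data are smooth.

The $n$th pieces are bounded by $\kappa_n$. For evaluation to within $2^{-s}$, we may thus ignore those with $n^2>s+1$. Evaluating any other piece requires boundedly many entries of an explicit board and elementary functions to polynomially many digits.

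The state of the control $u=1$ is positive in $\Omega$, and $y_a<0$ on $\partial\Omega$. A large constant control therefore satisfies the second assumption. □

Up to an additive constant, $J$ is the integral of

$$e(y,u)=\tfrac12y^2+\tfrac12u^2-y_d\,(y-y_a)-u_d\,u.$$

At a feasible point all four terms are nonnegative. For the last one, note that $\beta=0$ wherever $\zeta>0$.

Let $\tilde y$ denote $y/\sigma_n$ in the coordinates of the $n$th board. Where $\zeta>0$, we have $u=|\Delta y|$ in (1.1) and $\Delta y=0$ in (1.2). Also, $|u|\ge\alpha_n|\Delta y|$ on $Q_n$. A change of variables gives, at every feasible point,

$$\begin{gathered}\int_{Q_n}e(y,u)=\tfrac12\|y\|_{Q_n}^2+\tfrac12\|u\|_{Q_n}^2+\kappa_n^{20}L_n^6\,\Pi(\tilde y),\\\|u\|_{Q_n}\ge\kappa_n^{10}\|\Delta\tilde y\|/R_n.\end{gathered}\tag{5.2}$$

The next proof uses the energy method for free boundaries (see [3]).

PROPOSITION 5.2. *For every $n\ge n_0$, the optimal state vanishes near the circle $|x-x_n|=4r_n$, and*

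$$\int_{\Omega_n}e(y_*,u_*)\le8\kappa_n^{20},\qquad\text{where}\quad\Omega_n=\Omega\setminus\bigcup_{n_0\le l<n}\mathbb B(x_l,4r_l).\tag{5.3}$$

*Proof.* We argue by induction, assuming that $y_*$ vanishes near the circles with indices below $n$.

*The energy bound.* Let $\hat y_l$ be $\sigma_l$ times the transported function of Proposition 4.2(i), and put $\hat u_l=-\alpha_l\Delta\hat y_l$. This control is supported where $\beta=\kappa_l$, and $|\hat u_l|\le\kappa_l$ because $n_0$ is large. Moreover, $\|\hat y_l\|\le\|\hat u_l\|\le\kappa_l^{10}$. By (5.2), the energy of this pair on $Q_l$ is at most $4\kappa_l^{20}$.

Replace $(y_*,u_*)$ on $\Omega_n$ by $\sum_{l\ge n}(\hat y_l,\hat u_l)$. By the induction hypothesis, the resulting pair $(y,u)$ is feasible. Its energy on $\Omega_n$ is at most $8\kappa_n^{20}$, and optimality gives (5.3).

From now on we omit the subscript $n$, except in $\Omega_n$. We have also shown that $J(y,u)-J(y_*,u_*)\le8\kappa^{20}$. The function $y_*1_{\Omega_n}$ belongs to $H^2\cap H_0^1(\Omega)$, so (5.3) gives $0\le y_*\le C\kappa^{10}\le\kappa$ on $Z$.

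*The control bound is inactive.* We claim that

$$p=\alpha^2\Delta y_*\qquad\text{on }Z^0=\{3r<|x-x_n|<5r\}.\tag{5.4}$$

On $Z$ we have $y_a=u_d=0$ and $\beta=-y_d=\kappa$. In problem (1.2), the claim follows from $u_*=-\kappa p$.

In problem (1.1), apply (2.2) to the pair just constructed. Its control vanishes on $Z$, so $\kappa\int_Z\nu\le8\kappa^{20}$. Since $p=\nu-u_*$ on $Z$, we obtain $\|p\|_{L^1(Z)}\le C\kappa^{10}$. By (2.1), $\Delta p\ge-2\kappa$ on $Z$. The mean value inequality on discs of radius $r$ yields

$$p\le Cr^{-2}\kappa^{10}+\kappa r^2/4<\kappa\qquad\text{on }Z^0.$$

If the control bound were active there, we would have $\nu=p-\kappa<0$, which is impossible. Thus $\nu=0$ on $Z^0$, and (5.4) holds.

*The state vanishes.* Put

$$Z^j=\big\{x:\big||x-x_n|-4r\big|<(1+2^{-j})r/2\big\},\qquad E_j=\int_{Z^j}\big(|\Delta y_*|^2+y_*\big).$$

From (5.3), $E_0\le C\kappa^{19}\le1$. Choose a cutoff $\eta$ equal to one on $Z^{j+1}$ and supported in an annulus $Z'$ halfway between $Z^{j+1}$ and $Z^j$.

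Take $\phi=\eta y_*$ in (2.1). Its integral against $\mu$ vanishes. Using (5.4) and $\kappa/\alpha^2\ge\kappa^3$, we find

$$\kappa^3E_{j+1}\le\Big|\int\Delta y_*\,(2\nabla\eta\cdot\nabla y_*+y_*\Delta\eta)\Big|\le C(2^j/r)^2E_j^{1/2}\|y_*\|_{H^1(Z')}.$$

Let $v$ be $y_*$ multiplied by a second cutoff, equal to one on $Z'$ and supported in an annulus halfway between $Z'$ and $Z^j$. Then $\|v\|_{L^1}\le E_j$, and the interior elliptic estimate gives

$$\|v\|_{H^2}\le(2^j/r)^C\big(\|\Delta y_*\|_{L^2(Z^j)}+\|y_*\|_{L^1(Z^j)}\big)\le2(2^j/r)^CE_j^{1/2}.$$

The planar Gagliardo–Nirenberg inequality $\|v\|_{H^1}\le C\|v\|_{H^2}^{2/3}\|v\|_{L^1}^{1/3}$ now shows that

$$E_{j+1}\le\kappa^{-3}(2^j/r)^CE_j^{7/6}.$$

By induction on $j$, this recurrence implies $E_j\le2^{-6Cj}E_0$, provided that $E_0\le2^{-36C}r^{6C}\kappa^{18}$. That condition holds for all $n\ge n_0$ if $n_0$ is large. Hence $E_j\to0$, and $y_*=0$ for $3.5r<|x-x_n|<4.5r$. □

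THEOREM 5.1. *Consider (1.1) or (1.2) with the data (5.1). For $w\in\{0,1\}^n$ with $n\ge n_0$, let $\phi_w$ be the transported function $\varphi_{c(w)}$ divided by $\sigma_n\lambda_n^2$. Put $s_n=12n^2\lceil\log_2n\rceil$. Then every $y$ with $\|y-y_*\|\le2^{-s_n}$ satisfies*

$$\int\phi_wy\ge\tfrac58\quad\text{if }w\in\mathcal L,\qquad\int\phi_wy\le\tfrac38\quad\text{if }w\notin\mathcal L.$$

*Proof.* By (5.2) and (5.3), the rescaled state $\tilde y_*$ satisfies the hypotheses of Proposition 4.2(ii). Hence $\int\phi_wy_*$ is within $1/4$ of $(AX^*)_{c(w)}$. Moreover, $\|\phi_w\|\le\kappa_n^{-11}2^{O(n^2)}$ and $2^{-s_n}=\kappa_n^{12}$. Replacing $y_*$ by $y$ therefore changes the integral by at most $1/8$. □

**6. Consequences for Newton algorithms.** Theorem 5.1 involves no discretization. To state its converse and its consequence for mesh independence, we fix a standard one.

On the uniform triangulation of dyadic width $h$, take continuous piecewise linear states and piecewise constant controls. Impose the state bound at the nodes. In (1.1), also impose $u\ge-P_h\beta$, where $P_h$ is the $L^2$ projection onto the controls. After a shift of the variables, this last problem has the form studied in [25]. Denote the discrete solution by $(y_h,u_h)$. A crude error estimate is enough.

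PROPOSITION 6.1. *Under Assumptions 2.1, $\|y_h-y_*\|\le Ch^{1/4}$ for small $h$.*

*Proof.* The Galerkin and exact states of a control $u$ differ uniformly by at most $Ch\|u\|$ [8]. The function $B(u_*-P_hu_*)$ is $O(h)$ in $H^{-1}$ and bounded in $L^2$. By interpolation, the corresponding state is $O(h^{1/2})$ in $H^{3/2}\subset C(\bar\Omega)$.

Mixing $P_hu_*$ with $u^\circ$, with weight $O(h^{1/2})$, therefore gives a discrete feasible point. Hence $J(y_h,u_h)\le J(y_*,u_*)+Ch^{1/2}$.

Conversely, start from $u_h$, add $P_h\beta-\beta$ in the case (1.1), and mix with $u^\circ$ with weight $O(h)$. This gives a feasible control for the continuous problem whose value is within $Ch^{1/2}$ of the optimum. Strong convexity proves the estimate. □

THEOREM 6.1. *Consider (1.1) or (1.2) with the data (5.1), and an iteration with parallelizable steps that solves it in $K(s)$ steps.*

(i) *If $K(s)$ is bounded by a polynomial, then* PSPACE = EXP.

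(ii) *If $K(s)\le2^{O(s^\theta)}$ for some $\theta<1/2$, then $\mathrm{TIME}(2^{O(n)})\subset\mathrm{SPACE}(2^{o(n)})$.*

*Conversely, if* PSPACE = EXP, *then there is such an iteration with $K(s)=1$.*

*Proof.* We can compute any bit of the $k$th iterate without storing the iterates. Simulate step $k$. Whenever it reads a bit of the preceding iterate, recompute that bit recursively. Each level of the recursion needs space $O(\pi(s)+s)$.

Given $w$ of length $n\ge n_0$, take $s=s_n$, and let $y$ be the output of the iteration. We can approximate $\int\phi_wy$ to within $1/16$ by a sum over a uniform grid with $2^{n^{O(1)}}$ cells. The index of a cell and the running sum need only polynomially many bits. By Theorem 5.1, this decides $\mathcal L$ in space

$$n^{O(1)}K\big(12n^2\lceil\log_2n\rceil\big).$$

The finitely many shorter words are handled by a table. This space bound is polynomial in case (i) and is $2^{o(n)}$ in case (ii). The completeness properties of $\mathcal L$ give both conclusions.

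For the converse, take $h=2^{-5s}$ and round the discrete data to a sufficiently large multiple of $s$ digits. The proof of Proposition 6.1 also covers this perturbation. The resulting convex quadratic program can be solved in time $2^{O(s)}$. Each bit of the required table is thus computable in exponential time from $1^s$ and its position. If PSPACE = EXP, the table can be written in one step. □

COROLLARY 6.1. *Apply an algorithm to the discretizations of (1.1) or (1.2) with the data (5.1). Suppose that its starting point and each of its steps are computable in work space polynomial in $\log(1/h)$. Suppose also that its state iterates satisfy*

$$\|y_h^k-y_h\|\le C(\theta^k+h)\tag{6.1}$$

*for all $k$ and all small $h$, where $C$ and $\theta<1$ do not depend on $h$. Then* PSPACE = EXP.

*Proof.* Take $h=2^{-5s}$ and let $k$ be a sufficiently large multiple of $s$. By Proposition 6.1, $\|y_h^k-y_*\|\le2^{-s-1}$ for large $s$. One more step converts $y_h^k$ to a table on a finer grid. Theorem 6.1(i) applies. □

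REMARK 6.1. *The term $h$ in (6.1) allows for rounding. The constants may depend on the problem. The starting point may be any fixed piecewise constant function with rational values on a dyadic grid, however close to the solution. Thus, unless* PSPACE = EXP, *the corollary also excludes a local bound of the form (6.1) that holds for all starting points in an $L^2$ ball of mesh–independent radius.*

REMARK 6.2. *The state bound is essential. Without it, the reduced objective still has condition number at most two, and the only constraint is a pointwise bound on $u$. The projected gradient method then satisfies (6.1), at the cost of two Poisson solves per step.*

**7. Summary.** We constructed smooth, strongly convex control problems with Slater points whose optimal states encode an EXP–complete language. For these problems, an iteration with parallelizable steps can reach accuracy $\varepsilon$ in polylogarithmically many steps if and only if PSPACE = EXP. Unless these classes coincide, any general theorem on mesh–independent linear convergence for (1.1) needs a structural hypothesis beyond smoothness, strong convexity, and Slater's condition.

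The result is conditional, and it is a worst–case statement about data with structure at infinitely many scales. The construction needs either a control bound or a vanishing control weight. It does not cover (1.2) with $\beta\equiv1$. The lower bound in Theorem 6.1(ii) is also smaller than any power of $1/\varepsilon$, because the encoding in Proposition 3.1 has size $2^{O(n^2)}$ rather than $2^{O(n)}$. We do not know whether a power of $1/\varepsilon$ is necessary.

## REFERENCES

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, *Log–barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom., 2 (2018).

[2] E. L. Allgower, K. Böhmer, F. A. Potra, and W. C. Rheinboldt, *A mesh–independence principle for operator equations and their discretizations*, SIAM J. Numer. Anal., 23 (1986).

[3] S. N. Antontsev, J. I. Díaz, and S. Shmarev, *Energy Methods for Free Boundary Problems*, Birkhäuser, 2002.

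[4] S. Arora and B. Barak, *Computational Complexity: A Modern Approach*, Cambridge University Press, 2009.

[5] B. Azmi and A. De Marchi, *Interior–point proximal methods for nonsmooth optimization in Hilbert spaces with cone–ordered constraints*, arXiv:2609.13813, 2026.

[6] A. Borodin, *On relating time and space to size and depth*, SIAM J. Comput., 6 (1977).

[7] E. Casas, *Control of an elliptic problem with pointwise state constraints*, SIAM J. Control Optim., 24 (1986).

[8] P. G. Ciarlet, *The Finite Element Method for Elliptic Problems*, North–Holland, 1978.

[9] A. Condon, *Computational Models of Games*, MIT Press, 1989.

[10] S. A. Cook, *A taxonomy of problems with fast parallel algorithms*, Inform. and Control, 64 (1985).

[11] D. Dobkin, R. J. Lipton, and S. Reiss, *Linear programming is log–space hard for P*, Inform. Process. Lett., 8 (1979).

[12] U. Feige and J. Kilian, *Making games short*, Proc. STOC, 1997.

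[13] L. Fortnow and C. Lund, *Interactive proof systems and alternating time–space complexity*, Theoret. Comput. Sci., 113 (1993).

[14] M. Hintermüller and M. Ulbrich, *A mesh–independence result for semismooth Newton methods*, Math. Programming, 101 (2004).

[15] D. S. Jerison and C. E. Kenig, *Boundary behavior of harmonic functions in non–tangentially accessible domains*, Adv. Math., 46 (1982).

[16] Y. T. Kalai, R. Raz, and O. Regev, *On the space complexity of linear programming with preprocessing*, Proc. ITCS, 2016.

[17] A. Kawamura, *Lipschitz continuous ordinary differential equations are polynomial–space complete*, Comput. Complexity, 19 (2010).

[18] A. Kawamura, F. Steinberg, and M. Ziegler, *On the computational complexity of the Dirichlet problem for Poisson's equation*, Math. Structures Comput. Sci., 27 (2017).

[19] F. Kruse and M. Ulbrich, *A self–concordant interior point approach for optimal control with state constraints*, SIAM J. Optim., 25 (2015).

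[20] I. P. A. Papadopoulos and M. Hintermüller, *Mesh–dependent iteration count growth in primal–dual active set strategies*, arXiv:2607.26622, 2026.

[21] U. Prüfert, F. Tröltzsch, and M. Weiser, *The convergence of an interior point method for an elliptic control problem with mixed control–state constraints*, Comput. Optim. Appl., 39 (2008).

[22] A. Schiela, *An interior point method in function space for the efficient solution of state constrained optimal control problems*, Math. Programming, 138 (2013).

[23] A. Shen, *IP = PSPACE: simplified proof*, J. ACM, 39 (1992).

[24] M. Ulbrich and S. Ulbrich, *Superlinear convergence of affine–scaling interior–point Newton methods for infinite–dimensional nonlinear problems with pointwise bounds*, SIAM J. Control Optim., 38 (2000).

[25] L. N. Vicente, *On interior–point Newton algorithms for discretized optimal control problems with state constraints*, Optim. Methods Softw., 8 (1998).

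[26] M. Weiser, *Interior point methods in function space*, SIAM J. Control Optim., 44 (2005).

[27] R. R. Williams, *Simulating time with square–root space*, Proc. STOC, 2025.
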